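# An active-set Euclidean trust-region method whose limit points are third-order stationary in their faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic active-set method is given for minimizing a $C^3$ function of $n$ variables on a compact box. It evaluates derivatives of order at most two, and its subproblems are projections, eigenvalue problems and quadratic Euclidean trust-region problems. Every limit point is first-order stationary on the box and third-order stationary in its own face. If the third derivative is $L$-Lipschitz, a displacement $d$ from a limit point lowers the function by at most $O(n(L+1))\|d\|^4$, provided that the variables moved are farther than $140\sqrt n\,\|d\|$ from their bounds. In that case the same inequality is reached, up to an additive $\varepsilon$, in $O(1/\varepsilon)$ iterations. Unless P = NP, a polynomial-time method can neither raise the exponent to five nor admit all short feasible displacements.

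**Key words:** Bound constraints, active-set methods, trust regions, third-order stationarity, cubic polynomials.

## 1 Introduction

Newtonian methods for bound-constrained minimization exploit negative curvature, but they may still converge to an inflection point.

The method BETRA of Andretta, Birgin and Martínez [4] takes Euclidean trust-region steps inside the faces of the box. It takes spectral projected gradient (SPG) steps near the boundary of a face and in order to leave it. By Theorem 2 of [4], if $f\in C^3$, an infinite sequence of BETRA iterates has a first-order stationary limit point. When all limit points are nondegenerate, the iterates settle in one face. The limit points farther than a fixed threshold $2\Delta_{\min}$ from its boundary are then second-order stationary, and convergence is quadratic if the reduced Hessian at one of them is positive definite.

The theory of orders one and two has grown considerably since then. Worst-case bounds for active-set methods appear in [5, 6]. Approximate second-order points are obtained with tractable subproblems by interior-point [11] and projection methods [14, 20].

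Less is known at order three. For unconstrained problems with Lipschitz third derivatives, Anandkumar and Ge [3] gave an efficient randomized method whose limit points satisfy the third-order necessary conditions. An adaptive version is in [21]. Both evaluate third derivatives. Cartis, Gould and Toint [9, 10] treat constraints and arbitrary order, but their methods minimize Taylor polynomials globally. In degree three this is NP-hard even on a ball [18]. On the other hand, Ahmadi and Zhang [1] showed that local minimizers of cubic polynomials can be found by semidefinite programming. We know of no method for bound constraints that reaches order three with tractable subproblems.

Here we define such a method, under the smoothness assumption of [4] and without evaluating third derivatives. All its limit points are third-order stationary in their faces, whether or not they are degenerate or near the boundary. At nondegenerate limit points the conclusion extends to the whole box. Identification of the face and quadratic convergence in the nondegenerate case are retained.

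When the third derivative is Lipschitz we prove more. The third-order conditions amount to a local inequality $f(x^*+d)\ge f(x^*)-M\|d\|^4$ (see [3]), but they give no control of $M$ or of the neighborhood. We obtain the inequality with an explicit $M$, linear in $n$, on an explicit set of displacements. Neither depends on the Hessian. This excludes even some strict local minimizers.

The main tool is a way of treating the cubic trust-region subproblem. We compute two steps whose decreases control the global minimum of the cubic model on a ball that is $O(\sqrt n)$ times smaller. The approximation of a homogeneous cubic by matrix problems and polarization is known [12, 19], and the idea of weighing the cubic term against the curvature comes from [3]. The guarantees of [13] for inhomogeneous polynomials are relative to the range of the polynomial, so they do not ensure descent. Our estimate is relative to the value at the center.

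The inner algorithm is studied in Section 2. Section 3 contains the bound-constrained method and the main theorem. Section 4 examines how far that theorem could be strengthened, and Section 5 draws conclusions.

## 2 Inner algorithm

Let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$, with finite bounds $\ell_i<u_i$. Throughout Sections 2 and 3, $f$ is of class $C^3$ on a neighborhood of $\Omega$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $g=\nabla f$, and
$$G=\max_\Omega\|g\|,\qquad \Delta_0=\max_i(u_i-\ell_i),\qquad \rho_i(x)=\min\{x_i-\ell_i,\,u_i-x_i\}.$$
The variable $i$ is *free* at $x$ if $\rho_i(x)>0$. The open face $F(x)$ consists of the points of $\Omega$ that have the same free variables as $x$ and agree with $x$ in the others.

The norm of a trilinear form is its maximum over triples of unit vectors. Let
$$\chi(t)=\max\{\|D^3f(x)-D^3f(y)\| \mid x,y\in\Omega,\ \|x-y\|\le t\}.$$
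This function is nondecreasing and tends to zero with $t$. We fix
$$K=140\sqrt n,\qquad \theta=2/K .$$
A vector $d$ is *admissible* at $x\in\Omega$ if
$$\rho_i(x)>K\|d\|\quad\text{for all } i \text{ with } d_i\ne0. \tag{1}$$
In particular, every sufficiently short displacement within $F(x)$ is admissible.

Symmetric eigenvalue problems and quadratic problems on Euclidean balls [15] are regarded as solved exactly. The following procedure is built from them.

**Cubic trust-region steps**

The data are $\omega>0$ and a polynomial $p=p_1+p_2+p_3$ in at most $n$ variables, where $p_j$ is homogeneous of degree $j$. Write $p_2(s)=s^TBs$ with $B$ symmetric. Let $B_+$ be obtained from $B$ by replacing its negative eigenvalues with zero, and put $Q(s)=s^TB_+s$.

(a) Start a list with the vectors $0$, $b$ and $-b$, where $b$ is a unit eigenvector for the least eigenvalue of $B$.

(b) For $\nu=\omega,2\omega,4\omega,\dots$, ending with the first $\nu\ge\|B_+\|$, do the following. Set $R=(I+B_+/\nu)^{-1/2}$, and let $S$ be the symmetric trilinear form with $S(s,s,s)=p_3(Rs)$. Solving one eigenvalue problem per coordinate, find an index $i$ and a unit vector $w$ that maximize $|S(e_i,w,w)|$. For each
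$$z\in\{Re_i,\ R(w+e_i)/2,\ R(w-e_i)/2\},$$
add $\pm z$ and $\pm z/2$ to the list.

(c) Let $s^{\rm long}$ minimize $p$ over the list.

(d) Let $s^{\rm short}$ minimize $\psi=p_1+\frac32Q$ subject to $\|s\|\le\theta$.

**Lemma 1.** *We have $\|s^{\rm long}\|\le1$ and, for all $d$ with $\|d\|\le\theta$,*
$$p(d)\ge 3p(s^{\rm short})+3\theta^2\big(p(s^{\rm long})-\omega\big). \tag{2}$$

*Proof.* Let $\beta=-p(s^{\rm long})\ge0$, so that $p\ge-\beta$ on the list. Since $p_2(b)=(p(b)+p(-b))/2\ge-\beta$, we have
$$Q(d)-\beta\|d\|^2\le p_2(d)\le Q(d)\quad\text{for all } d. \tag{3}$$

Fix a value of $\nu$ and one of its three vectors $z$. Then $\|z\|^2+Q(z)/\nu=\|R^{-1}z\|^2\le1$. Hence $\|z\|\le1$, which gives the first assertion, and $p_2(z)\le\nu$. From $p(\pm z)\ge-\beta$ and $p(\pm z/2)\ge-\beta$ we get
$$|p_1(z)+p_3(z)|\le\beta+\nu,\qquad |p_1(z)+\tfrac14p_3(z)|\le2\beta+\tfrac12\nu .$$
Eliminating $p_1(z)$ yields $|p_3(z)|\le4\beta+2\nu$.

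With $\varphi(s)=S(s,s,s)$, we have the identity
$$6S(e_i,w,w)=8\varphi\Big(\frac{w+e_i}2\Big)-8\varphi\Big(\frac{w-e_i}2\Big)-2\varphi(e_i).$$
Thus $|S(e_i,w,w)|\le3(4\beta+2\nu)$. By the choice of $i$ and $w$, every $s$ satisfies
$$|\varphi(s)|\le\sum_j|s_j|\,|S(e_j,s,s)|\le3\sqrt n\,(4\beta+2\nu)\|s\|^3. \tag{4}$$

Now let $0<\|d\|\le\theta$. Among the values used in (b), take the smallest $\nu\ge Q(d)/\|d\|^2$. Then
$$\nu\le\omega+2Q(d)/\|d\|^2,\qquad \|R^{-1}d\|^2\le2\|d\|^2 .$$
Applying (4) to $s=R^{-1}d$ gives
$$|p_3(d)|\le24\sqrt{2n}\,\|d\|\,\big(Q(d)+(\beta+\omega)\|d\|^2\big).$$
Put $\zeta=\theta^2(\beta+\omega)$. Since $24\sqrt{2n}\,\theta<1/2$, we obtain $|p_3(d)|\le(Q(d)+\zeta)/2$. Together with (3), this shows that
$$p_1+\tfrac12Q-\tfrac32\zeta\ \le\ p\ \le\ \psi+\tfrac12\zeta$$
on the ball of radius $\theta$. Finally, $p_1(d)+\frac12Q(d)=3\psi(d/3)$, and so
$$p(d)\ge3\psi(s^{\rm short})-\tfrac32\zeta\ge3p(s^{\rm short})-3\zeta .$$
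This is (2). $\square$

**Remark.** Repeating the procedure solves the cubic trust-region subproblem to any accuracy, if the radius may be exceeded by the factor $K+1$. Let $\mathcal B$ be the ball of radius $\theta/2$ about the origin, and let $a\in\mathcal B$. Apply the procedure to $p(a+\cdot)-p(a)$, minimizing over $\mathcal B-a$ in (d). This set is convex, contains $0$ and lies in the ball of radius $\theta$, so the proof of (2) remains valid for $d\in\mathcal B-a$.

Let $\Gamma=p(a)-\min_{\mathcal B}p$. If $\Gamma>\omega$ and $p(a+s^{\rm long})>\min_{\mathcal B}p$, then (2) gives
$$p(a)-p(a+s^{\rm short})\ge(1-6\theta^2)\Gamma/3\ge\Gamma/4 .$$
Start from $a=0$, with gap $\Gamma_0$, and repeatedly replace $a$ by $a+s^{\rm short}$. After $O(\log(2+\Gamma_0/\omega))$ rounds, the best point seen has value at most $\min_{\mathcal B}p+\omega$. Its norm is at most $1+\theta/2=(K+1)\theta/2$. One round will be enough for our method.

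**Inner Algorithm**

Given $x\in\Omega$, $\gamma>0$ and $\omega>0$, a point $v$ is computed as follows.

**Step 1.** *Build the cubic model.*
For each $i$ with $\rho_i(x)>\omega$, compute $T_i=(\nabla^2f(x+\omega e_i)-\nabla^2f(x))/\omega$. For $s$ supported on these indices, define
$$m(s)=g(x)^Ts+\tfrac12s^T\nabla^2f(x)s+\tfrac16\sum_is_i\,s^TT_is .$$

**Step 2.** *Compute trial steps.*
For each $\Delta\in\{\Delta_0,\Delta_0/2,\Delta_0/4,\dots\}$ such that $\Delta\ge\omega$ and $J(\Delta)=\{i\mid\rho_i(x)>\Delta\}$ is nonempty, compute three steps supported on $J(\Delta)$.

**Step 2.1.** The first is a minimizer of $g(x)^Ts+\frac12s^T\nabla^2f(x)s$ subject to $\|s\|\le\Delta$.

**Step 2.2.** The other two are $\Delta s^{\rm long}$ and $\Delta s^{\rm short}$, obtained from $p(s)=m(\Delta s)$ with tolerance $\omega$.

**Step 3.** *Select a point.*
Discard the trial steps that violate
$$f(x+s)\le f(x)-\gamma\|s\|^4. \tag{5}$$
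Let $v$ be a point of least functional value among $x$ and the remaining points $x+s$.

For each radius, the variables within that distance of a bound are frozen, much as in projected Newton methods [20]. All trial points therefore lie in $F(x)$, and no threshold $\Delta_{\min}$ is needed. To state the result, define the nondecreasing function
$$\Phi(t)=16\gamma K^2t^4+3K\chi(Kt)\,t^3 .$$
Note that $\Phi(t)=o(t^3)$ as $t\to0$.

**Theorem 1.** *The Inner Algorithm returns $v\in F(x)$ with $f(x)-f(v)\ge\gamma\|v-x\|^4$. Moreover, for every $d$ admissible at $x$,*
$$f(x+d)\ge f(x)-4\big(f(x)-f(v)\big)-(1+G)\omega-\Delta_0^3\chi(\omega)-\Phi(\|d\|). \tag{6}$$

*Proof.* The first assertion follows from Steps 2 and 3. If $\|d\|<\omega$, then $f(x+d)\ge f(x)-G\omega$ and (6) holds.

Assume $\|d\|\ge\omega$. By (1), $\|d\|/\theta<\Delta_0$. Let $\Delta$ be the smallest number of the form $2^{-j}\Delta_0$ with $\Delta\ge\|d\|/\theta$. Then
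$$\omega\le\Delta\le\Delta_0,\qquad \|d\|\le\theta\Delta,\qquad \Delta<K\|d\| .$$
By (1), $d$ is supported on $J(\Delta)$, and this radius is used at Step 2.

The matrix $T_i$ is the average of $D^3f(\cdot)[e_i]$ over the segment $[x,x+\omega e_i]$. It thus differs from $D^3f(x)[e_i]$ by at most $\chi(\omega)$ in norm. By Taylor's formula, if $s$ is supported on $J(\Delta)$ and $\|s\|\le t\le\Delta$, then
$$|f(x+s)-f(x)-m(s)|\le E(t):=\tfrac16\big(\chi(t)+\sqrt n\,\chi(\omega)\big)t^3. \tag{7}$$

Let $\delta=f(x)-f(v)$. A trial step $s$ either violates (5) or satisfies $f(x+s)\ge f(v)$. In both cases, if it was computed for the radius $\Delta$ and $\|s\|\le t\le\Delta$, then (7) gives
$$m(s)\ge-\delta-\gamma t^4-E(t).$$
Use this with $t=\theta\Delta$ for the short step and with $t=\Delta$ for the long step. By Lemma 1 and (7),
$$f(x)-f(x+d)\le3\big(\delta+\gamma\theta^4\Delta^4+E(\theta\Delta)\big)+3\theta^2\big(\delta+\gamma\Delta^4+E(\Delta)+\omega\big)+E(\theta\Delta).$$
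Since $E(\theta\Delta)\le\theta^3E(\Delta)$ and $\theta\le1/4$, the right-hand side is at most
$$4\delta+\omega+4\theta^2\big(\gamma\Delta^4+\tfrac16\chi(\Delta)\Delta^3\big)+\tfrac23\theta^2\sqrt n\,\chi(\omega)\Delta^3 .$$
The third term is at most $\Phi(\|d\|)$, because $4\theta^2=16/K^2$ and $\Delta<K\|d\|$. The last is at most $\Delta_0^3\chi(\omega)$, because $\theta^2\sqrt n\le1$. $\square$

**Remark.** Quadratic models alone do not suffice. Take $f(x)=x^3$ on $[-1,1]$, and run BETRA without its optional extrapolation, with $\Delta_{\min}\le1/4$, from any point of $(0,1/2)$. At an iterate $x$ with radius $\Delta\ge\Delta_{\min}$, the step is $-\min\{\Delta,x/2\}$. The actual reduction exceeds the predicted one, so the step is accepted. The iterates remain positive and converge to the inflection point $0$.

## 3 Algorithm CETRA

Let $P_A$ denote the projection onto a closed convex set $A$. For $x\in\Omega$, the projected gradient and the internal gradient are
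$$g_P(x)=P_\Omega(x-g(x))-x,\qquad g_I(x)=P_{\overline{F(x)}}(x-g(x))-x .$$
The point $x$ is *stationary* if $g_P(x)=0$. A stationary point is *nondegenerate* if $g_i(x)\ne0$ whenever $\rho_i(x)=0$. The *reduced Hessian* is the restriction of $\nabla^2f(x)$ to the free variables.

We use the monotone SPG iteration with search along the projection arc [7].

**SPG iteration on a set $A$**

The data are $v\in\Omega$, a set $A\in\{\Omega,\overline{F(v)}\}$, $\alpha\in(0,\frac12)$ and $\lambda\in[\lambda_{\min},\lambda_{\max}]$.

(a) Set $t\leftarrow\lambda$.

(b) Compute $y=P_A(v-t\,g(v))$.

(c) If $f(y)\le f(v)+\alpha\,g(v)^T(y-v)$, return $y$. Otherwise replace $t$ by a number in $[0.1t,0.5t]$ and go to (b).

We can now state the cubic Euclidean trust-region algorithm (CETRA). Its test for leaving a face is the one used in [4].

**Algorithm CETRA**

Let $x^1\in\Omega$, $\eta\in(0,1)$, $\alpha\in(0,\frac12)$, $\gamma>0$ and $0<\lambda_{\min}<\lambda_{\max}<\infty$. Iteration $k=1,2,\dots$ has three steps.

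**Step 1.** *Work in the current face.*
Apply the Inner Algorithm to $x^k$ with $\omega=1/k$, obtaining $v^k$.

**Step 2.** *Decide whether the face may be left.*
If $\|g_I(v^k)\|\ge\eta\|g_P(v^k)\|$, set $A=\overline{F(v^k)}$. Otherwise set $A=\Omega$.

**Step 3.** *Take an SPG step.*
Choose $\lambda\in[\lambda_{\min},\lambda_{\max}]$, for instance the safeguarded spectral steplength of [7]. Obtain $x^{k+1}$ from $v^k$ by an SPG iteration on $A$.

**Remarks.** We let the algorithm run indefinitely, so the sequence may become constant. Iteration $k$ uses at most $n+1$ Hessians, two gradients and $O(\log(k+1))$ function values. It solves $O(\log(k+1))$ quadratic trust-region problems and processes $O(\log^2(k+1))$ pairs $(\Delta,\nu)$. Each pair costs $O(n)$ eigenvalue problems and $O(n^4)$ further operations. The hidden constants depend on $\Delta_0$, $\lambda_{\max}$ and $\max_\Omega\|\nabla^2f\|$ only through their logarithms.

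**Theorem 2.** *Let $f$ be of class $C^3$ on a neighborhood of the compact box $\Omega$, and let $\{x^k\}$ be generated by CETRA.*

1. *Every limit point $x^*$ is stationary and satisfies*
$$f(x^*+d)\ge f(x^*)-\Phi(\|d\|)\quad\text{for all } d \text{ admissible at } x^*. \tag{8}$$
*In particular, the reduced Hessian at $x^*$ is positive semidefinite, and $D^3f(x^*)[d,d,d]=0$ for all $d$ in its null space. If $x^*$ is nondegenerate, the inequality in (8) holds for all sufficiently small $d$ with $x^*+d\in\Omega$.*

2. *Suppose that $D^3f$ is $L$-Lipschitz on $\Omega$, and put*
$$M=140^2\,n\,(16\gamma+3L),\qquad C=4\big(f(x^1)-\min_\Omega f\big)+1+G+L\Delta_0^3 .$$
*Then $\Phi(t)\le Mt^4$. For every $\varepsilon>0$ there is $k\le2\lceil C/\varepsilon\rceil$ such that $\|g_P(x^k)\|^2\le\varepsilon/\kappa$ and*
$$f(x^k+d)\ge f(x^k)-\varepsilon-M\|d\|^4\quad\text{for all } d \text{ admissible at } x^k. \tag{9}$$
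*Here $\kappa>0$ depends only on $\alpha,\eta,\lambda_{\min},\lambda_{\max}$ and a Lipschitz constant of $g$ on $\Omega$.*

3. *If every limit point is nondegenerate, then a single open face contains all the limit points and all but finitely many iterates.*

4. *If some limit point is nondegenerate and has a positive definite reduced Hessian, then the whole sequence converges to it Q-quadratically.*

*Proof.* We begin with the usual estimates for the SPG step. Let $L_1>0$ be a Lipschitz constant of $g$ on $\Omega$. The projection satisfies $g(v)^T(y-v)\le-\|y-v\|^2/t$, so the test in (c) is passed whenever $t\le1/L_1$. The accepted $t$ therefore lies in $[\tau,\lambda_{\max}]$, where $\tau=\min\{1,\lambda_{\min},0.1/L_1\}$. It follows that
$$f(v^k)-f(x^{k+1})\ge\frac{\alpha}{\lambda_{\max}}\|x^{k+1}-v^k\|^2 .$$
Comparing coordinates and using Step 2, we also have
$$\|x^{k+1}-v^k\|\ge\tau\|P_A(v^k-g(v^k))-v^k\|\ge\tau\eta\|g_P(v^k)\| .$$
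Since $g_P$ is $(2+L_1)$-Lipschitz, there is a constant $\kappa$ as in the statement for which
$$f(v^k)-f(x^{k+1})\ge\kappa\max\{\|x^{k+1}-v^k\|^2,\ \|g_P(x^{k+1})\|^2\}. \tag{10}$$

The values $f(x^1),f(v^1),f(x^2),\dots$ are nonincreasing and bounded below. By (10) and Theorem 1,
$$f(x^k)-f(v^k)\to0,\qquad v^k-x^k\to0,\qquad x^{k+1}-v^k\to0,\qquad g_P(x^k)\to0 .$$
So the set $\mathcal L$ of limit points consists of stationary points. It is connected, because the sequence is bounded and $x^{k+1}-x^k\to0$.

*Part 1.* Let $x^k\to x^*$ along a subsequence, and let $d$ be admissible at $x^*$. The inequalities in (1) are strict, so $d$ is admissible at $x^k$ for all large $k$ in the subsequence. Passing to the limit in (6), with $\omega=1/k$, gives (8).

If $d$ is supported on the free variables of $x^*$, then $td$ is admissible for small $|t|$. Hence
$$f(x^*+td)\ge f(x^*)-o(|t|^3)$$
for both signs of $t$. Since $g(x^*)^Td=0$, Taylor's formula gives $d^T\nabla^2f(x^*)d\ge0$. When equality holds, it also gives $D^3f(x^*)[d,d,d]=0$.

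Suppose that $x^*$ is nondegenerate, that $d$ is small and that $x^*+d\in\Omega$. Let $d'$ be obtained from $d$ by setting to zero the components of the variables that are not free at $x^*$. Along the segment from $x^*+d'$ to $x^*+d$ only those variables move, and they move away from their bounds. Their partial derivatives keep the strict signs they have at $x^*$. Therefore
$$f(x^*+d)\ge f(x^*+d')\ge f(x^*)-\Phi(\|d'\|)\ge f(x^*)-\Phi(\|d\|).$$

*Part 2.* Now $\chi(t)\le Lt$, which gives $\Phi(t)\le Mt^4$. Let $N=\lceil C/\varepsilon\rceil$. By telescoping, some $k\in\{N+1,\dots,2N\}$ satisfies
$$f(v^{k-1})-f(v^k)\le\big(f(x^1)-\min_\Omega f\big)/N\le\varepsilon .$$
The left-hand side bounds both $f(v^{k-1})-f(x^k)$ and $f(x^k)-f(v^k)$. So (10) gives the estimate of $g_P(x^k)$. Moreover, the three error terms of (6) that do not involve $d$ add up to at most $C/N\le\varepsilon$. This proves (9).

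*Part 3.* Near a nondegenerate stationary point $x^*$, the free variables stay free and the other partial derivatives keep their signs. Hence every stationary point close to $x^*$ lies in $F(x^*)$. The map $x\mapsto F(x)$ is thus locally constant on the connected set $\mathcal L$, and $\mathcal L$ lies in one open face $F$.

Suppose that $x^{k+1}\notin F$ for infinitely many $k$. Along a subsequence of these indices, $x^{k+1}$ and $v^k$ tend to some $x^*\in F$. The free variables of $F$ are then eventually free at $x^{k+1}$. If $x^*_i=\ell_i$, we have $g_i(x^*)>0$, so eventually $v^k_i<u_i$ and $v_i^k-t\,g_i(v^k)<\ell_i$ for all $t\ge\tau$. This gives $x_i^{k+1}=\ell_i$ for either choice of $A$. Upper bounds are treated in the same way. Thus $x^{k+1}\in F$, a contradiction.

*Part 4.* Let $x^*$ be the given limit point and $F=F(x^*)$. Nearby stationary points lie in $F$, and the reduced Hessian is nonsingular, so $x^*$ is an isolated stationary point. By connectedness, $x^k\to x^*$. By Part 3, $x^k\in F$ for large $k$. If $F$ is a vertex we are done.

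Otherwise, fix $\Delta=2^{-j}\Delta_0$ smaller than $\rho_i(x^*)$ for every free $i$. For large $k$ this radius is used, and $J(\Delta)$ is the set of free variables. Step 2.1 of the Inner Algorithm then returns the Newton step $s^k$ in $F$, because the reduced Hessian is positive definite and $s^k\to0$. The decrease along $s^k$ is at least a fixed positive multiple of $\|s^k\|^2$, so (5) eventually holds.

Near $x^*$ in $F$ we have $f(x)-f(x^*)\ge\mu\|x-x^*\|^2$ for some $\mu>0$. By the quadratic convergence of Newton's method,
$$\mu\|x^{k+1}-x^*\|^2\le f(x^k+s^k)-f(x^*)\le\tfrac12L_1\|x^k+s^k-x^*\|^2=O(\|x^k-x^*\|^4). \qquad\square$$

**Remark.** Parts 3 and 4 rest on classical arguments (see [8, 15]). They are included to show that the corresponding conclusions of [4] are retained. The new statements are Parts 1 and 2.

## 4 Scope and limits of the theorem

For $f(x)=x^3$ on $[-1,1]$, the stationary points are $-1$ and $0$, and (8) excludes the latter. So CETRA converges to the minimizer from every initial point.

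Inequality (8) also says more than the third-order necessary conditions. For $f(x)=\mu x^2+x^3$ on $[-1,1]$, with $\mu>0$, the origin is a strict local minimizer. However, $f(-2\mu)=-4\mu^3<-\Phi(2\mu)$ when $\mu$ is small, and then the origin cannot be a limit point.

The exponent four in (9) cannot be raised to five by an efficient method, and some restriction on the displacements is needed. We show this by adapting a familiar reduction; see [2, 3, 17] for related hardness results.

**Theorem 3.** *Let $\pi$ be a polynomial with integer coefficients and $\pi(n)\ge1$ for $n\ge1$. Consider deterministic algorithms that receive a rational $\varepsilon>0$ and a form $f$ with rational coefficients in $[-2,2]$, run in time polynomial in the input size and $1/\varepsilon$, and return $x\in\Omega$ with $\|g_P(x)\|^2\le\varepsilon$. If such an algorithm has either of the following properties, then P = NP.*

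1. *For every quartic form on $\Omega=[-1,1]^n$, we have $f(x+d)\ge f(x)-\varepsilon-\pi(n)\|d\|^5$ for all $d$ admissible at $x$.*

2. *For every quadratic form on $\Omega=[0,1]^n$, we have $f(x+d)\ge f(x)-\varepsilon-\pi(n)\|d\|^3$ whenever $x+d\in\Omega$ and $\|d\|\le1/\pi(n)$.*

*Proof.* Take a graph with $n$ vertices, adjacency matrix $W$ and stability number $\sigma$, and an integer $j\in[2,n]$. Deciding whether $\sigma\ge j$ is NP-complete. The Motzkin–Straus theorem [16] states that the minimum of $z^T(W+I)z$ over the standard simplex is $1/\sigma$. Define
$$q(z)=z^T(W+I)z-\frac{(\sum_iz_i)^2}{j-1/2},\qquad a=\frac1{2n^2}.$$
The minimum of $q$ on the simplex is at least $a$ if $\sigma<j$, and at most $-a$ if $\sigma\ge j$.

In case 1 put $f(x)=q(x_1^2,\dots,x_n^2)$ and $r=4$. In case 2 put $f=q$ and $r=2$. Let $\bar G\ge1$ be an integer bound for $\|g\|$ on $\Omega$ that is polynomial in $n$, and set
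$$t=\frac a{300\,n\,\pi(n)},\qquad \xi=\frac{a\,t^r}{8\bar G}.$$
Choose a rational $\varepsilon$, with $1/\varepsilon$ polynomially bounded in $n$, such that $\varepsilon\le at^r/8$ and $(n+\bar G)\sqrt\varepsilon\le a\xi^r$. Let $x$ be the output of the algorithm. It suffices to show that $\|x\|\le\xi$ if and only if $\sigma<j$.

Suppose that $\sigma<j$. By homogeneity, $g(x)^Tx=rf(x)\ge a\|x\|^r$. Let $y=x+g_P(x)$. Since $0\in\Omega$, the projection inequality gives $(g(x)+g_P(x))^Ty\le0$. Hence
$$g(x)^Tx\le(\|y\|+\|g(x)\|)\,\|g_P(x)\|\le(n+\bar G)\sqrt\varepsilon ,$$
and $\|x\|\le\xi$ follows.

Suppose that $\sigma\ge j$ and $\|x\|\le\xi$. There is a unit vector $w\ge0$ with $f(w)\le-a$. Since $\xi<1/2$, $Kt<1/2$ and $t\le1/\pi(n)$, the displacement $d=tw$ is allowed in both cases. But
$$f(x+d)-f(x)\le-at^r+2\bar G\xi=-\tfrac34at^r<-\varepsilon-\pi(n)t^{r+1},$$
which contradicts the assumed property. $\square$

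**Remark.** The factor $n$ in $M$ is tied to the approximation of cubic forms. Given a cubic form $c$, let $f(x)=\|x\|^2+c(x)+\|x\|^4$ on $[-2K,2K]^n$, for which $L=24$. Let $x$ be a stationary point with $f(x+d)\ge f(x)-M\|d\|^4$ for all admissible $d$.

If $x\ne0$, then $g(x)^Tx\le0$ gives $|c(x)|>\|x\|^3$. If $x=0$, displacements of length $(M+1)^{-1/2}$ show that $|c|\le2\sqrt{M+1}$ on the unit sphere. Such a point thus locates the maximum of $|c|$ on the sphere up to a gap of order $\sqrt M$. The best polynomial-time approximation factor we know for this problem is $O(\sqrt{n/\log n})$ [19]. This is evidence, though not a proof, that the factor $n$ cannot be reduced substantially.

## 5 Conclusions

We have raised the convergence theorem of [4] from order two to order three, for a modified method and under the same smoothness assumption. Stationarity in the face holds at every limit point, with no condition on degeneracy or on the distance to the boundary. With a Lipschitz third derivative, it takes the form of an explicit quartic inequality for admissible displacements, which is reached up to $\varepsilon$ in $O(1/\varepsilon)$ iterations.

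The iterations cost more than those of BETRA, mainly because of the $n$ additional Hessians and the eigenvalue problems. We have not optimized the constants or carried out numerical experiments, and we claim no improvement in first-order complexity. Two natural questions are whether the cubic model can be reused over many iterations and whether the results extend to polytopes.

## References

[1] A. A. Ahmadi and J. Zhang (2022) Complexity aspects of local minima and related notions, *Advances in Mathematics* **397**, 108119.

[2] A. A. Ahmadi and J. Zhang (2022) On the complexity of finding a local minimizer of a quadratic function over a polytope, *Mathematical Programming* **195**, 783–792.

[3] A. Anandkumar and R. Ge (2016) Efficient approaches for escaping higher order saddle points in non-convex optimization, *Proceedings of the 29th Conference on Learning Theory*, 81–102.

[4] M. Andretta, E. G. Birgin and J. M. Martínez (2005) Practical active-set Euclidian trust-region method with spectral projected gradients for bound-constrained minimization, *Optimization* **54**, 305–325.

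[5] E. G. Birgin, G. N. Grapiglia and D. S. Marcondes (2025) Active-set Newton-MR methods for nonconvex optimization problems with bound constraints, arXiv:2508.20967.

[6] E. G. Birgin and J. M. Martínez (2018) On regularization and active-set methods with complexity for constrained optimization, *SIAM Journal on Optimization* **28**, 1367–1395.

[7] E. G. Birgin, J. M. Martínez and M. Raydan (2000) Nonmonotone spectral projected gradient methods on convex sets, *SIAM Journal on Optimization* **10**, 1196–1211.

[8] P. H. Calamai and J. J. Moré (1987) Projected gradient methods for linearly constrained problems, *Mathematical Programming* **39**, 93–116.

[9] C. Cartis, N. I. M. Gould and Ph. L. Toint (2018) Second-order optimality and beyond: characterization and evaluation complexity in convexly constrained nonlinear optimization, *Foundations of Computational Mathematics* **18**, 1073–1107.

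[10] C. Cartis, N. I. M. Gould and Ph. L. Toint (2020) Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints, *SIAM Journal on Optimization* **30**, 513–541.

[11] G. Haeser, H. Liu and Y. Ye (2019) Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary, *Mathematical Programming* **178**, 263–299.

[12] S. He, Z. Li and S. Zhang (2010) Approximation algorithms for homogeneous polynomial optimization with quadratic constraints, *Mathematical Programming* **125**, 353–383.

[13] S. He, Z. Li and S. Zhang (2015) Inhomogeneous polynomial optimization over a convex set: an approximation approach, *Mathematics of Computation* **84**, 715–741.

[14] S. Lu, M. Razaviyayn, B. Yang, K. Huang and M. Hong (2019) SNAP: finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems, arXiv:1907.04450.

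[15] J. J. Moré and D. C. Sorensen (1983) Computing a trust region step, *SIAM Journal on Scientific and Statistical Computing* **4**, 553–572.

[16] T. S. Motzkin and E. G. Straus (1965) Maxima for graphs and a new proof of a theorem of Turán, *Canadian Journal of Mathematics* **17**, 533–540.

[17] K. G. Murty and S. N. Kabadi (1987) Some NP-complete problems in quadratic and nonlinear programming, *Mathematical Programming* **39**, 117–129.

[18] Yu. Nesterov (2003) Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71.

[19] A. M.-C. So (2011) Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems, *Mathematical Programming* **129**, 357–382.

[20] Y. Xie and S. J. Wright (2021) Complexity of a projected Newton-CG method for optimization with bounds, arXiv:2103.15989.

[21] X. Zhu, J. Han and B. Jiang (2022) An adaptive high order method for finding third-order critical points of nonconvex optimization, *Journal of Global Optimization* **84**, 369–392.
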